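# Graphon Mean Field Games without Labels: Tree Densities Characterize the Approximate Nash Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Koeppl proved that a graphon mean field equilibrium gives approximate Nash equilibria for most agents of a large dense graph. Their theorem assumes convergence in cut norm, Lipschitz graphons and piecewise Lipschitz policies. Like its later extensions, it also requires each agent to know its label in the graphon. We remove the labels and find the weakest possible assumption on the graphs: every Lipschitz game has a graphon equilibrium that is a limit of approximate Nash equilibria if and only if the homomorphism densities of trees converge. The graphon need only be measurable, and the guarantee covers every agent and every full-information deviation. The agents obtain their policies in $O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds of anonymous neighborhood averaging, or $O(\varepsilon^{-2})$ rounds if a fixed fraction is exempted. On $N$ vertices at tree distance $\delta$ from the graphon, the error is $O(N^{-1/2}+\log\log(1/\delta)/\sqrt{\log(1/\delta)})$. We prove that $\Omega(\varepsilon^{-2})$ rounds are necessary and that the dependence on $\delta$ is optimal up to the $\log\log$ factor.

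## 1 Introduction

Equilibria of Markov games become hard to compute as the number of agents grows, which is a basic obstacle in multi-agent reinforcement learning. Mean field games (Huang et al., 2006; Lasry & Lions, 2007) replace the population by a continuum, and graphon mean field games extend this idea to agents on a network. One solves a single limiting game and uses its solution on many finite graphs. This raises two questions: on which graphs is the solution valid, and how does an agent find out which policy to play?

**Mean field games on graphs.** Graphon games were developed by Parise & Ozdaglar (2019) in the static case and by Caines & Huang (2021) in continuous time. Our starting point is the discrete-time result of Cui & Koeppl (2022, Theorem 3). It shows that sampling a piecewise Lipschitz equilibrium of a Lipschitz graphon at the labels $i/N$ is almost optimal for most agents, provided the labeled graphs converge in cut norm. They leave the assignment of labels as a separate problem.

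Fabian et al. (2023) extend the theorem to $L^p$ graphons, and Amini et al. (2026) to continuous actions and state-action interactions. The weakest general graph assumption we know is strong operator convergence, used by Lacker & Soret (2023) in continuous time and by Zhou et al. (2024, Theorem 4.9) in discrete time. These results allow more general kernels and state spaces than ours. Under that assumption they show that the average exploitability vanishes, again using labels. Lacker & Soret also observe that a classical mean field equilibrium suffices when the graphon has constant degree. This is the simplest instance of the phenomenon studied here.

**Tree densities and message passing.** Grebík & Rocha (2022) characterized the graphons with equal tree densities, and Böker (2021) introduced the corresponding tree distance. Böker et al. (2023) related its topology to message passing networks. Tree-indexed observables also govern uncontrolled particle systems (Jabin et al., 2021; Zhou, 2024). These results do not bound the message passing depth needed for an equilibrium, which solves a forward-backward fixed point problem. Hu et al. (2025) approximate equilibria of static graphical games by deep networks under a contraction assumption. We assume neither contraction nor monotonicity.

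**Our contribution.** We (i) show that convergence of tree densities is necessary and sufficient for some graphon equilibrium of each game to be approximable; (ii) show that strong operator convergence, up to relabeling, is necessary for all equilibria to be approximable; (iii) construct label-free policies with explicit guarantees for every agent; and (iv) prove lower bounds matching both the number of rounds and the exponent in the dependence on the tree distance.

## 2 Dense graph games and the tree distance

Let $\mathcal I=[0,1]$. A graphon is a symmetric measurable function $W\colon\mathcal I^2\to[0,1]$. It acts on scalar or vector functions by $Wf(\alpha)=\int W(\alpha,\beta)f(\beta)\,d\beta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for $L^q$ norms. A simple graph $G$ on $\{1,\dots,N\}$ with adjacency matrix $\xi$ has a step graphon $W_G$, and we identify functions on its vertices with step functions. The density of a finite graph $F$ is $t(F,W)=\int\prod_{ij\in E(F)}W(\alpha_i,\alpha_j)\,d\alpha$.

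A Markov operator is a positive operator $S$ on $L^2(\mathcal I)$ with $S1=S^*1=1$. Equivalently, there is a pair $(\alpha',\alpha)$ of uniform random variables with
$$Sh(\alpha')=\mathbb E[h(\alpha)\mid\alpha'],\qquad S^*h(\alpha)=\mathbb E[h(\alpha')\mid\alpha].\tag{1}$$
The tree distance is the pseudometric
$$\delta_{\rm tree}(W',W)=\inf_S\|W'S-SW\|_{L^\infty\to L^1}.$$
It agrees with Definition 14 of Böker (2021) up to a factor of 4, and it is at most four times the cut distance. We use the following fact.

**Proposition 1** (Böker, 2021, Corollaries 20 and 21). *We have $\delta_{\rm tree}(W_n,W)\to0$ if and only if $t(F,W_n)\to t(F,W)$ for every tree $F$.*

**Finite agent graph game.** A *game* consists of finite state and action spaces $\mathcal X,\mathcal U$, times $\mathcal T=\{0,\dots,T-1\}$, an initial law $\mu_0$, a transition kernel $P$ and a reward $r$. Both $P$ and $r$ are defined on $\mathcal X\times\mathcal U\times\mathcal B_1(\mathcal X)$, where $\mathcal B_1(\mathcal X)$ is the set of measures of mass at most one. All games satisfy the following assumption.

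**Assumption 1.** *The maps $r,P$ are Lipschitz with constants $L_r,L_P$, and $|r|\le M_r$.*

Constants $C$ depend only on $|\mathcal X|,|\mathcal U|,T,L_r,L_P,M_r$ and may change between occurrences.

Let $\Pi=\mathcal P(\mathcal U)^{\mathcal T\times\mathcal X}$. Under a profile $(\pi^1,\dots,\pi^N)\in\Pi^N$, the agents start independently from $\mu_0$ and evolve by conditionally independent draws
$$U^i_t\sim\pi^i_t(\cdot\mid X^i_t),\qquad X^i_{t+1}\sim P(\cdot\mid X^i_t,U^i_t,\mathbb G^i_t),\qquad \mathbb G^i_t=\frac1N\sum_j\xi_{ij}\delta_{X^j_t}.$$
Agent $i$ maximizes $J_i^N=\mathbb E\sum_t r(X^i_t,U^i_t,\mathbb G^i_t)$.

**Definition 1.** A profile is an *$(\varepsilon,p)$-Markov-Nash equilibrium* if all but at most $pN$ agents gain at most $\varepsilon$ by deviating within $\Pi$. It is an *$(\varepsilon,p)$-Nash equilibrium* if this also holds for deviations that use the graph and the history of all agents.

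**Graphon mean field game.** Put $d=T|\mathcal X|$ and $\mathcal B=\mathcal B_1(\mathcal X)^{\mathcal T}\subset\mathbb R^d$. Consider one agent who uses $\pi\in\Pi$ against a deterministic neighborhood field $g\in\mathcal B$. Let $q(\pi,g)$ be the sequence of its state-action laws, $m(\pi,g)$ the sequence of its state laws, and $J(\pi,g)$ its return. Its regret is
$$R(\pi,g)=V(g)-J(\pi,g),\qquad V(g)=\max_{\pi'\in\Pi}J(\pi',g).$$
All these maps are $C$-Lipschitz, by induction over time.

The *field* of a measurable ensemble $\boldsymbol\pi=(\pi^\alpha)_{\alpha\in\mathcal I}$ on $W$ is the solution of $g=Wm(\boldsymbol\pi,g)$. It exists and is unique because $m_t$ depends only on $g_0,\dots,g_{t-1}$.

**Definition 2.** An ensemble with field $g$ is a *graphon mean field equilibrium* (GMFE) if $R(\pi^\alpha,g^\alpha)=0$ for all $\alpha$. It is an *$(\varepsilon,p)$-GMFE* if its regret exceeds $\varepsilon$ on a set of measure at most $p$.

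To compare the two games without labels, let $\tau\in\mathcal T$, $\alpha\in\mathcal I$ and $i\le N$ be uniform. The *outcome* of an ensemble is the law of $(\tau,g^\alpha,X,U)$ with $(X,U)\sim q_\tau(\pi^\alpha,g^\alpha)$. The outcome of a finite profile is the law of $(\tau,(\mathbb G^i_t)_t,X^i_\tau,U^i_\tau)$. Outcomes are compared in the 1-Wasserstein distance, using the Euclidean metric on fields and the discrete metric on the other coordinates.

**Definition 3.** Let $G_N$ be graphs on $N\to\infty$ vertices. A GMFE is *attained* along $(G_N)$ if its outcome is the limit of the outcomes of $(\varepsilon_N,p_N)$-Markov-Nash equilibria with $\varepsilon_N,p_N\to0$.

**Definition 4.** A *$k$-round rule* consists of a constant vector $h_0$ and locally bounded Borel maps $\Theta_0,\dots,\Theta_k$. On a graphon $W$ it computes $h_{l+1}=\Theta_l(h_l,Wh_l)$ for $l<k$ and outputs the ensemble $\Theta_k(h_k)$.

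On a graph, a rule is deterministic, anonymous communication before the game starts. In each round, agent $i$ learns only $\frac1N\sum_j\xi_{ij}h_l^j$.

## 3 Theoretical analysis

Our first result identifies the graph sequences for which the graphon game is a valid approximation. All proofs are in the Appendix.

**Theorem 1.** *Let $W$ be a graphon. One can select a GMFE $\boldsymbol\pi^*$ of each game on $W$ so that the following are equivalent for every graph sequence $(G_N)$.*

*(a) For every tree $F$, we have $t(F,W_{G_N})\to t(F,W)$.*

*(b) For every game there are $(\varepsilon_N,0)$-Nash equilibria on $G_N$, produced by rules, such that $\varepsilon_N\to0$ and their outcomes converge to that of $\boldsymbol\pi^*$.*

*(c) For every game, some GMFE on $W$ is attained along $(G_N)$.*

In particular, whenever a game has a unique equilibrium outcome, condition (a) suffices to approximate it. If there are several, the next theorem shows exactly what is needed to attain all of them.

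**Theorem 2.** *The following are equivalent.*

*(a) Every GMFE of every game on $W$ is attained along $(G_N)$.*

*(b) The graphs can be labeled so that $\|(W_{G_N}-W)f\|_1\to0$ for every bounded $f$.*

*Under (b), a GMFE is attained by any profiles whose step ensembles converge to it in $L^1$.*

The last assertion contains Theorem 3 of Cui & Koeppl (2022), because cut norm convergence implies (b) and sampled piecewise Lipschitz policies converge in $L^1$. Sufficiency of (b) is essentially due to Lacker & Soret (2023) and Zhou et al. (2024). The new part is its necessity.

The condition of Theorem 1 is strictly weaker. Let $W$ consist of two disjoint cliques of equal size, and let $G_N$ be Erdős–Rényi graphs of density $1/2$. Almost surely, the density of each tree $F$ converges to $2^{-|E(F)|}=t(F,W)$. Yet under every labeling the graphs converge to the constant graphon $1/2$.

## 4 Computing equilibria without labels

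Theorem 1 rests on a nonasymptotic result. A rule is built once from the game and the graphon, and it then works on every large graph that is close in tree distance.

**Theorem 3.** *Let $W$ be a graphon, $\varepsilon\in(0,\frac12]$ and $p\in[0,\frac12]$. There is a rule with*
$$k=\Big\lceil C\varepsilon^{-2}\log\frac2{\varepsilon+p}\Big\rceil$$
*rounds and the following properties.*

*(a) Its output on $W$ is an $(\varepsilon,p)$-GMFE.*

*(b) On every graph $G$ with $N\ge C\varepsilon^{-2}$ and $\delta_{\rm tree}(W_G,W)\le\varepsilon^{Ck}$, its output is an $(\varepsilon,p)$-Nash equilibrium. The outcome of this equilibrium is within $\varepsilon$ of the outcome in (a).*

Taking $p=0$, graphs within a small tree distance $\delta$ of $W$ receive a guarantee for every agent with
$$\varepsilon=O\left(\frac1{\sqrt N}+\frac{\log\log(1/\delta)}{\sqrt{\log(1/\delta)}}\right).\tag{2}$$

The construction solves a smoothed equilibrium equation on a finite-dimensional space of functions and iterates on the orthogonal complement, as in a Lyapunov–Schmidt reduction. If the iteration fails to contract, it reveals a new direction on which $W$ is large, and we add this direction to the space. An energy increment argument in the style of Frieze & Kannan (1999) shows that this happens only $O(\varepsilon^{-2})$ times. Each new direction is itself computed by message passing, so labels are never needed.

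## 5 Lower bounds

A single family of examples shows that both the number of rounds and the logarithmic dependence on $\delta$ are inherent.

**Theorem 4.** *There are $\varepsilon_0>0$ and fixed bounds on $|\mathcal X|,|\mathcal U|,L_r,L_P,M_r$ such that the following holds for all large $k$. There exist a game with $T=3$ obeying these bounds, a graphon $W$, and arbitrarily large graphs $G$ with $\delta_{\rm tree}(W_G,W)\le2^{-k/3}$, such that every $(\varepsilon_0/\sqrt k,\varepsilon_0)$-Markov-Nash equilibrium on $G$*

*(a) differs from the output of every $k$-round rule, and*

*(b) has an outcome at distance at least $\varepsilon_0$ from the outcome of every ensemble on $W$.*

For fixed $0<p\le\varepsilon_0$, the worst-case number of rounds is therefore $\Theta(\varepsilon^{-2})$. The lower bound holds even for rules designed for the particular graph. Part (b) shows that no method, with or without labels, can improve the second term of (2) by more than the $\log\log$ factor.

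## 6 Conclusion

Tree densities determine whether some equilibrium of each graphon game is attained, and strong operator convergence determines whether all are. Under the former condition, anonymous message passing replaces labels and gives guarantees for every agent. For $p=0$, a logarithmic gap in the number of rounds remains, as does the $\log\log$ gap in (2). We bound communication rounds only: building a rule uses Brouwer's theorem, and we make no claim that it can be done efficiently. Sparse graphs and randomized communication are not covered.

## References

- H. Amini, Z. Cao, G. Dayanıklı, M. Laurière, K. Shao, A. Sulem. Extended graphon mean-field games in discrete time. arXiv:2609.04737, 2026.
- J. Böker. Graph similarity and homomorphism densities. ICALP, 2021. arXiv:2104.14213.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
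- P. Caines, M. Huang. Graphon mean field games and their equations. SIAM J. Control Optim., 2021.
- K. Cui, H. Koeppl. Learning graphon mean field games and approximate Nash equilibria. ICLR, 2022.
- C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. SIAM J. Comput., 2009.
- C. Fabian, K. Cui, H. Koeppl. Learning sparse graphon mean field games. AISTATS, 2023.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- J. Grebík, I. Rocha. Fractional isomorphism of graphons. Combinatorica, 2022.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.
- R. Hu, J. Long, H. Zhou. Finite-agent stochastic differential games on large graphs: II. Graph-based architectures. arXiv:2509.12484, 2025.
- M. Huang, R. Malhamé, P. Caines. Large population stochastic dynamic games. Commun. Inf. Syst., 2006.
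- P.-E. Jabin, D. Poyato, J. Soler. Mean-field limit of non-exchangeable systems. arXiv:2112.15406, 2021.
- D. Lacker, A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. Math. Oper. Res., 2023.
- J.-M. Lasry, P.-L. Lions. Mean field games. Japanese J. Math., 2007.
- P.-K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. Proc. Amer. Math. Soc., 1985.
- F. Parise, A. Ozdaglar. Graphon games. ACM EC, 2019.
- D. Zhou. Coupling and tensorization of kinetic theory and graph theory. arXiv:2412.14512, 2024.
- F. Zhou, C. Zhang, X. Chen, X. Di. Graphon mean field games with a representative player: analysis and learning algorithm. ICML, 2024.

## A Appendix

### A.1 Theoretical details

We use three lemmas. The first two are standard stability and coupling estimates, stated in the uniform form we need.

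**Lemma A.1.** *Let $g$ be the field of $\boldsymbol\pi$ on $W$. For measurable $\hat g\colon\mathcal I\to\mathcal B$, put $D=|\hat g-Wm(\boldsymbol\pi,\hat g)|$. Then $|g-\hat g|\le D+C\|D\|_1$ pointwise.*

**Lemma A.2.** *Consider a profile on any graph $G$, and let $g$ be the field of its step ensemble on $W_G$. For every agent $i$, the largest gain from deviating is within $C/\sqrt N$ of $R(\pi^i,g^i)$, for either class of deviations. The outcomes of the profile and of its step ensemble are within $C/\sqrt N$.*

**Lemma A.3.** *For $\eta\in(0,\frac12]$ there are a Borel map $\rho\colon\mathbb R^d\to\Pi$ and a smooth map $\hat q\colon\mathbb R^d\to\mathcal P(\mathcal X\times\mathcal U)^{\mathcal T}$, with state marginals $\sigma$, that satisfy the following.*

*(a) The first and second derivatives of $\hat q$ are bounded by $C/\eta$ and $C/\eta^2$.*

*(b) Let $W$ be any graphon, let $y\colon\mathcal I\to\mathbb R^d$ be bounded and measurable, and put $D=|y-W\sigma(y)|$. The ensemble $\rho(y)$ has regret at most $C(\eta+D+\|D\|_1)$ pointwise. Its outcome is within $C(\eta+\|D\|_1)$ of the law of $(\tau,y(\alpha),X,U)$ with $(X,U)\sim\hat q_\tau(y(\alpha))$.*

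### A.2 Proofs

Auxiliary notation is local to each proof.

#### A.2.1 Proof of Lemma A.1

Write
$$g-\hat g=W\big(m(\boldsymbol\pi,g)-m(\boldsymbol\pi,\hat g)\big)+\big(Wm(\boldsymbol\pi,\hat g)-\hat g\big).$$
Since $m_t$ depends only on earlier fields,
$$\|g_t-\hat g_t\|_1\le\|D\|_1+C\sum_{s<t}\|g_s-\hat g_s\|_1.$$
Hence $\|g-\hat g\|_1\le C\|D\|_1$. As $0\le W\le1$, the first term of the decomposition is bounded pointwise by $C\|g-\hat g\|_1$. ∎

#### A.2.2 Proof of Lemma A.2

**Coupling.** Let agent $i$ use an arbitrary strategy. Let $\hat X^j$ be independent chains that follow $\pi^j$ against $g^j$. For $j\ne i$, generate $X^j$, $\hat X^j$ and their actions by inverse transform sampling from the same uniform variables. Put
$$a_t=\max_{j\ne i}\mathbb P(X^j_t\ne\hat X^j_t),\qquad b_t=\max_j\mathbb E|\mathbb G^j_t-g^j_t|.$$
The independent sum $\frac1N\sum_{j'}\xi_{jj'}\delta_{\hat X^{j'}_t}$ has mean $g^j_t$ and variance at most $1/N$. Therefore
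$$a_0=0,\qquad b_t\le2a_t+2/N+N^{-1/2},\qquad a_{t+1}\le a_t+Cb_t.$$
Thus $a_t,b_t\le C/\sqrt N$. If nobody deviates, we can also couple agent $i$, which proves the assertion on outcomes.

**Returns.** Let $V_t(x)$ be the optimal value function against $g^i$, with $V_T=0$. The Bellman inequality and Assumption 1 give
$$\mathbb E\big[r(X^i_t,U^i_t,\mathbb G^i_t)+V_{t+1}(X^i_{t+1})-V_t(X^i_t)\big]\le Cb_t.$$
Summing over $t$ gives $J_i^N\le V(g^i)+C/\sqrt N$. If agent $i$ uses $\hat\pi\in\Pi$, the same calculation with the value function of $\hat\pi$ gives $|J_i^N-J(\hat\pi,g^i)|\le C/\sqrt N$. Apply this to $\pi^i$ and to a policy that is optimal against $g^i$. ∎

#### A.2.3 Proof of Lemma A.3

Write $\bar y$ for the Euclidean projection of $y$ onto $\mathcal B$. Take a smooth nonnegative partition of unity $\chi_z(y)=\chi((y-z)/\eta)$, $z\in\eta\mathbb Z^d$, with $\chi$ fixed and compactly supported. Choose $\pi_z$ optimal against $\bar z$, and set
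$$\hat q(y)=\sum_z\chi_z(y)\,q(\pi_z,\bar z).$$
This gives (a). Let $\rho(y)_t(\cdot\mid x)$ be the conditional action law of $\hat q_t(y)$, taken uniform if $x$ has mass zero.

Every contributing $z$ satisfies $|\bar z-\bar y|\le C\eta$. Hence $\sigma_0(y)=\mu_0$ and
$$\Big|\sigma_{t+1}(y)-\sum_{x,u}\hat q_t(y)(x,u)P(\cdot\mid x,u,\bar y_t)\Big|\le C\eta,$$
$$\sum_{t,x,u}\hat q_t(y)(x,u)\,r(x,u,\bar y_t)\ge V(\bar y)-C\eta.$$
Induction over $t$ gives $|q(\rho(y),\bar y)-\hat q(y)|\le C\eta$, and then $R(\rho(y),\bar y)\le C\eta$.

In (b) we have $W\sigma(y)\in\mathcal B$, so both $|y-\bar y|$ and $|\bar y-W\sigma(y)|$ are at most $D$. By Lemma A.1 with $\hat g=\bar y$, the field $g$ of $\rho(y)$ satisfies $|g-\bar y|\le D+C(\eta+\|D\|_1)$. Both assertions follow because $R$ and $q$ are Lipschitz. ∎

#### A.2.4 Proof of Theorem 3

Fix $\eta\le\frac12$ and take the maps of Lemma A.3. Note that $|\sigma|\le\sqrt T$. Let $L=C/\eta\ge\sqrt T/\eta$ be a Lipschitz constant of $\sigma$, and put
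$$w=\lceil\log_2(1/\max(p,\eta))\rceil,\qquad\theta_l=2^{-l}\sqrt T.$$

**Step 1: an approximate fixed point.** We work in stages. A stage begins with orthonormal scalar functions $e_1,\dots,e_n$, where initially $n=0$. Let $Q$ be the orthogonal projection onto their span, acting coordinatewise. For an $\mathbb R^d$-valued $f$ in the range of $Q$, define
$$f_0=f,\qquad f_{l+1}=f+(I-Q)\sigma(Wf_l).$$
The map $f\mapsto Q\sigma(Wf_w)$ is continuous and preserves the finite-dimensional ball $\|f\|_2\le\sqrt T$. Choose a fixed point by Brouwer's theorem. Then $\|f_l\|_2\le2\sqrt T$, and the increments $v_l=f_{l+1}-f_l$ satisfy
$$Qv_l=0,\qquad\|v_0\|_2\le\theta_0,\qquad\|v_{l+1}\|_2\le L\|Wv_l\|_2,\qquad v_w=\sigma(Wf_w)-f_w.$$

Stop if $\|Wv_l\|_2\le\theta_l/(2L)$ for all $l\le w$. Otherwise take the first $l$ at which this fails. Then $\|v_l\|_2\le\theta_l$, so some coordinate $v$ of $v_l$ satisfies
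$$\theta_l\ge\|v\|_2\ge\|Wv\|_2>\frac{\theta_l}{2L\sqrt d}\ge\frac{\eta^2}C.\tag{3}$$
Add $e_{n+1}=v/\|v\|_2$ and begin a new stage.

By (3), each added function has $\|We_j\|_2>1/(2L\sqrt d)$. Bessel's inequality gives $\sum_j\|We_j\|_2^2\le\iint W^2\le1$, so there are at most $4dL^2+1$ stages. In the last stage put $y=Wf_w$ and $z=\sigma(y)-f_w$. Then
$$Wz=W\sigma(y)-y,\qquad\|z\|_2\le2^{-w}\sqrt T,\qquad\|Wz\|_2\le2^{-w}\eta.\tag{4}$$

**Step 2: the rule.** Store the coefficients of all fixed points and projections, and all normalizing factors, as constants. The construction, including the computation of $z$ and $Wz$, becomes a program with at most $K=\lceil C\eta^{-2}w\rceil$ instructions. Starting from the zero function, each instruction produces one scalar function in one of three ways:

1. It forms a linear combination of earlier functions, with coefficients of total absolute value at most $\eta^{-C}$. Here we use (3).
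2. It applies $W$ to an earlier function.
3. It evaluates a coordinate of $\sigma(Wf_l)$.

Each instruction needs at most one round. The rule runs this program and outputs $\rho(y)$.

**Step 3: stability in the tree distance.** Run the same program on a graphon $W'$, and mark its results with primes. Suppose $\|W'S-SW\|_{L^\infty\to L^1}\le\delta$. By duality, $WS^*-S^*W'$ obeys the same bound. For each computed function put
$$\kappa(h)=\|h'-Sh\|_1+\|h-S^*h'\|_1+\delta(\|h\|_\infty+\|h'\|_\infty).$$
Let $\kappa_j$ be the maximum of $\delta$ and the values of $\kappa$ over the first $j$ instructions. We claim that $\kappa_{j+1}\le\eta^{-C}\kappa_j$ whenever $\kappa_j\le1$.

This is immediate for linear combinations. For applications of $W$, the identity
$$W'h'-SWh=W'(h'-Sh)+(W'S-SW)h$$
and its counterpart for $S^*$ give $\kappa(Wh)\le2\kappa(h)$.

For the third kind of instruction, let $h=Wf_l$. We have $|h|\le\|f_l\|_1\le C$ and $|h'|\le\|f_l'\|_1\le\|f_l\|_1+d\kappa_j\le C$. Under the coupling (1),
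$$\mathbb E|h'(\alpha')-h(\alpha)|^2=\langle h',h'-Sh\rangle+\langle h,h-S^*h'\rangle\le C\kappa_j.\tag{5}$$
Expand $\sigma(h(\alpha))$ around $h'(\alpha')$ and condition on $\alpha'$. This gives
$$\|\sigma(h')-S\sigma(h)\|_1\le\frac C\eta\|h'-Sh\|_1+\frac C{\eta^2}\,\mathbb E|h'(\alpha')-h(\alpha)|^2\le\frac{C\kappa_j}{\eta^2}.$$
The bound for $S^*$ is symmetric, and $\sigma$ is bounded. This proves the claim. Consequently, if $\delta\le\eta^{CK}$ with $C$ large enough, every computed function has $\kappa\le\eta^4$.

**Step 4: the guarantees.** Assume this bound on $\delta$. The residual on $W'$ is $D'=|y'-W'\sigma(y')|=|W'z'|$. By (4),
$$\|z'\|_1\le2^{-w}\sqrt T+d\eta^4,\qquad\|W'z'-SWz\|_1\le d\eta^4,\qquad\|SWz\|_2\le2^{-w}\eta.$$
In particular, $\|D'\|_1\le C\eta$.

If $p\le\eta$, then $D'\le\|z'\|_1\le C\eta$ everywhere. If $p>\eta$, the Chebyshev and Markov inequalities show that $\{D'>(1+d)\eta\}$ has measure at most $4^{-w}+\eta^3\le p^2+p^3\le p$. In both cases, Lemma A.3 bounds the regret by $C\eta$ outside a set of measure at most $p$. This includes the case $W'=W$.

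By Lemma A.3 and (5) with $h=y$, the outcomes on $W$ and $W'$ differ by at most
$$C\eta+\frac C\eta\,\mathbb E|y'(\alpha')-y(\alpha)|\le C\eta.$$
Finally, take $\eta=\varepsilon/C$ and $W'=W_G$, and apply Lemma A.2. For a large enough constant in the theorem, we have $K\le k$, and the assumed bound on $\delta_{\rm tree}$ supplies the required operator $S$. ∎

#### A.2.5 Proof of Theorem 1

**Selection of $\boldsymbol\pi^*$.** Apply Theorem 3 with $\varepsilon=1/n$ and $p=0$. Let $q_n,m_n,g_n$ be the state-action laws, state laws and field of the output on $W$. Along a subsequence, $q_n$ converges weakly in $L^2$ to some $q^*$, with state marginals $m^*$. Then $g_n=Wm_n\to g^*:=Wm^*$ pointwise and boundedly.

For every continuous $f$, it follows that $q_nf(g_n)$ converges weakly to $q^*f(g^*)$. We can therefore pass to the limit in the forward equation and in the integrated regret. Thus $q^*$ solves the forward equation against $g^*$ almost everywhere, and
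$$\int\Big(V(g^*)-\sum_{t,x,u}q^*_t(x,u)\,r(x,u,g^*_t)\Big)\,d\alpha=0.$$
Let $\boldsymbol\pi^*$ consist of the conditional action laws of $q^*$. Its field is $g^*$ and its regret vanishes almost everywhere. On the remaining null set, use the first optimal deterministic policy in a fixed ordering. This leaves the field unchanged and gives a GMFE. The same weak convergence shows that the outcomes converge to that of $\boldsymbol\pi^*$.

**(a) implies (b).** By Proposition 1, $\delta_{\rm tree}(W_{G_N},W)\to0$. Let $n=n(N)$ tend to infinity along the subsequence, slowly enough that Theorem 3(b) applies to $G_N$. The outputs of the corresponding rules have the required properties.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Root a tree $F$. Define $h_v=\prod_{v'\text{ child of }v}Wh_{v'}$, so that $t(F,W)=\int h_{\rm root}$.

Consider a game with one action, states $\{0,1\}^{V(F)}$ and $T=|V(F)|+1$. At each transition the bits are drawn independently, and bit $v$ equals one with probability $\prod_{v'\text{ child of }v}\mathbb G(\{x:x_{v'}=1\})$. By induction, bit $v$ of agent $\alpha$ has mean $h_v(\alpha)$ at all times exceeding the height of $v$.

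The unique outcome on $W$ thus gives the root bit mean $t(F,W)$ at time $T-1$. By Lemma A.2, the corresponding mean on $G_N$ is $t(F,W_{G_N})+O(N^{-1/2})$. Convergence of outcomes gives (a). ∎

#### A.2.6 Proof of Theorem 2

**(b) implies (a).** Let $\boldsymbol\pi$ be a GMFE with field $g$. Take step ensembles $\boldsymbol\pi^N\to\boldsymbol\pi$ in $L^1$, for example its averages over the $N$ intervals. By Lemma A.1, their fields on $W_{G_N}$ satisfy
$$\|g^N-g\|_1\le C\|(W_{G_N}-W)m(\boldsymbol\pi,g)\|_1+C\|\boldsymbol\pi^N-\boldsymbol\pi\|_1\to0.$$
Hence the outcomes converge and the mean regret tends to zero. Lemma A.2 and Markov's inequality show that $\boldsymbol\pi$ is attained.

**(a) implies (b).** Divide $\mathcal I$ into $n$ equal intervals $I_1,\dots,I_n$. Let $W^{(n)}$ be the step graphon of the block averages $w_{xy}$ of $W$. Then $\zeta_n=\|W-W^{(n)}\|_1\to0$.

Consider the game with $\mathcal X=\mathcal U=\{1,\dots,n\}$, $T=2$, $r=0$ and $X_1=U_0$. Playing $x$ on $I_x$ is a GMFE. For profiles that attain it,
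$$\mathbb E\,\frac1N\sum_i\sum_y\Big|\mathbb G^i_1(y)-\frac{w_{X^i_1y}}n\Big|\le\zeta_n+o(1).$$
The states $X^i_1$ are independent, so the proportion in each state converges in probability to $1/n$. Choose a realization in which all proportions are $1/n+o(1)$ and the displayed average is at most $\zeta_n+o(1)$. Labeling the vertices in order of their states gives
$$\sum_y\|(W_{G_N}-W^{(n)})\mathbf 1_{I_y}\|_1\le\zeta_n+o(1).$$
For $|f|\le1$ with interval averages $f^{(n)}$, it follows that
$$\|(W_{G_N}-W)f\|_1\le2\zeta_n+\|f-f^{(n)}\|_1+o(1).$$
The $o(1)$ term does not depend on $f$. Letting $n$ grow slowly with $N$ proves (b). ∎

#### A.2.7 Proof of Theorem 4

We construct a map on $\mathbb R^{n+1}$ whose approximate fixed points all have mass on the last two coordinates. We then simulate it by a game of fixed size, using interactions of strength about $n^{-1/2}$.

Step 1 adapts the maps without approximate fixed points of Lin & Sternfeld (1985) and the path constructions of Hirsch et al. (1989). Simulating gates by agents follows Daskalakis et al. (2009). Step 4 uses classical Riesz products with imaginary coefficients. Throughout, $n=k+1$ is large, and implied constants do not depend on $n$.

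**Step 1: the map.** Consider finitely supported nonnegative sequences $x=(x_j)_{j\ge0}$, with $\ell^1$ norm $|x|_1$ and unit vectors $e_j$. Put $\gamma(t)_j=(1-|t-j|)_+$ and $\Delta=\{s\gamma(t):s,t\ge0\}$. Define
$$\operatorname{Ret}(x)_j=\Big(x_j-\sum_{|i-j|\ge2}x_i\Big)_+.$$
Two entries at distance at least two cannot both be positive. Hence $\operatorname{Ret}$ takes values in $\Delta$. It fixes $\Delta$, and it is 4-Lipschitz in $\ell^1$ because two of its values have at most four nonzero entries in total.

With $b=\min(t,1)$, define $H(s\gamma(t))=s'\gamma(t')$ by
$$(s',t')=\begin{cases}(4-4sb,\ 0),&0\le s\le1,\\(4-4(2-s)b,\ (t-1)_+),&1\le s\le2,\\(4,\ (t+2s-5)_+),&2\le s\le3,\\(4,\ t+1),&s\ge3.\end{cases}$$
The resulting points agree on overlaps, and the value at $s=0$ does not depend on $t$.

The map $H$ has no fixed point. Indeed, $H(0)\neq0$. For $0<s\le2$, the equality $t'=t$ forces $t=0$, and then $s'=4$. For $2\le s\le3$ we have $s'\ne s$, and for $s\ge3$ we have $t'\ne t$.

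The displacement $|H(s\gamma(t))-s\gamma(t)|_1$ is continuous in $(s,t)$, at least one for $s\ge5$, and 1-periodic in $t\ge1$. It is therefore bounded below by some $\kappa>0$. Put $F=H\circ\operatorname{Ret}$. Since $\operatorname{Ret}(F(x))=F(x)$,
$$\kappa\le|F(x)-\operatorname{Ret}(x)|_1\le4|F(x)-x|_1.\tag{6}$$
The definition of $H$ also shows that
$$j\ge1\ \text{ and }\ H(s\gamma(t))_j>0\quad\Longrightarrow\quad s>1\ \text{ and }\ |t-j|<2.\tag{7}$$

For $c\in\mathbb R^{n+1}$, padded with zeros, put $\Phi(c)_j=\sqrt{F(c^2)_j}$ for $0\le j\le n$. Powers and products of sequences are coordinatewise. Then $|\Phi(c)|\le2$, and $\Phi(c)$ has at most two nonzero entries. With $\eta_0=\min(1,\kappa/21)$, we have
$$|\Phi(c)-c|\le\eta_0\quad\Longrightarrow\quad c_{n-1}^2+c_n^2>1.\tag{8}$$
To see this, note that $|\Phi(c)^2-c^2|_1\le5\eta_0<\kappa/4$. By (6), $F(c^2)_j>0$ for some $j>n$. By (7), $\operatorname{Ret}(c^2)\le c^2$ then has mass greater than one and is supported on $\{n-1,n\}$.

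**Step 2: a formula of fixed size.** Give $\Omega=\{1,2,3\}^{n+1}$ the uniform measure. Put $\phi=(-3,1,2)$ and $\psi=(1,-5,4)$, and write $\phi_j=\phi(\omega_j)$ and $\psi_j=\psi(\omega_j)$. The vectors $1,\phi,\psi$ are orthogonal, and
$$\textstyle\sum\phi^2=14,\qquad\sum\phi^3=-18,\qquad\sum\phi^2\psi=20,\qquad\sum\psi^2\phi=54.$$
Write $(f\otimes h)Y=f\,\mathbb E[hY]$. We use the expectation $\mathbb E$ and the four operators
$$A_0=\sum_{j=0}^n\phi_j\otimes\phi_j,\qquad A_+=\sum_{j=0}^{n-1}\phi_{j+1}\otimes\psi_j,\qquad A_-=A_+^*,\qquad A_{\rm s}=\phi_0\otimes1.$$
Put $Y_b=\sum_jb_j\phi_j$. For a function $Y$, define $c=c(Y)$ by $A_0Y=\frac{14}3Y_c$. If $|Y|\le9$, then $|c|^2\le18$.

A *formula* is a finite rooted tree of gates. A gate reads each child through one of the five operators and outputs a polynomial in the results. Leaves may read the input $Y$ through $A_0$.

*Claim. For every $\eta>0$, there is a formula independent of $n$ that outputs some $Y_b$ with $\|Y_b-Y_{\Phi(c)}\|_2\le\eta$ whenever $|Y|\le9$.*

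Call a sequence $b=b(c)$ *computable* if a formula independent of $n$ outputs $Y_b$. Call a scalar computable if such a formula outputs it as a constant function. Let $b^{\to}$ and $b^{\leftarrow}$ be the right and left shifts of $b$, padded with zero. Independence of the coordinates of $\Omega$ gives, with nonzero constants of proportionality,
$$A_0Y_b\propto Y_b,\qquad A_0(Y_bY_{b'})\propto Y_{bb'},\qquad\mathbb E[Y_bY_{b'}]\propto\langle b,b'\rangle,$$
$$A_+(Y_b^2)\propto Y_{(b^2)^{\to}},\qquad A_0\big((A_-Y_b)^2\big)\propto Y_{(b^2)^{\leftarrow}},\qquad A_{\rm s}1=Y_{e_0}.$$
Computable objects are thus closed under linear combinations, products, inner products and shifts of squares. They include $c$, the vectors $e_0,\dots,e_5$, the scalars $c_0,\dots,c_5$ and $|c|^2$, and all shifts of $c^8$ by at most three positions.

Put $x=c^2$ and $x^{(j)}=(x_{j-3},\dots,x_{j+3})$, again padded with zeros. Let $f$ be continuous on $\{(\xi,\nu)\in\mathbb R_+^7\times\mathbb R:|\xi|_1\le\nu\le18\}$ and vanish for $\xi$ near zero. Then $f(\xi,\nu)/\sum_i\xi_i^8$ is a continuous function of $(\xi^8,\nu)$. Approximate this quotient within $\zeta$ by a polynomial and multiply back by $\sum_i\xi_i^8$.

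This approximates the sequence $(f(x^{(j)},|x|_1))_{0\le j\le n}$ by a computable sequence, with $\ell^1$ error at most $7\cdot18^8\zeta$. The sum of the approximating sequence is also computable, because every nonconstant monomial in shifts of $x^8=c^{16}$ is the square of a computable sequence.

We apply this three times, with $y=\operatorname{Ret}(x)$. Note that $y_j\le x_j$, and that $y_j$ depends only on $x_{j-1},x_j,x_{j+1}$ and $|x|_1$.

- The sum $\sum_j(y_j-\zeta)_+$ is within $2\zeta$ of $s=|y|_1$. So $s$ is uniformly approximable by computable scalars.
- For $j\ge3$, (7) gives $F(x)_j=H(y\mathbf 1_{[j-2,j+2]})_j$. Hence $\Phi(c)_j=f(x^{(j)},|x|_1)$ for a single continuous $f$ that vanishes when $|x^{(j)}|_1\le1$.
- For $j\le2$, we have $F(x)_j=H(y_0,\dots,y_4,s-\sum_{i\le4}y_i,0,\dots)_j$. The corrections $\Phi(c)_j-f(x^{(j)},|x|_1)$ are therefore continuous functions of $(c_0,\dots,c_5,|x|_1,s)$ on a fixed compact set. Approximate them by polynomials and add the corresponding multiples of $e_j$.

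This proves the claim.

**Step 3: feedback and robustness.** Take the formula for $\eta=\eta_0/2$. Add a gate that copies its output through $\frac3{14}A_0$. Then add a new root that copies it again and clips it to $[-9,9]$. The clipping does not increase the error, since $|Y_{\Phi(c)}|\le6\sqrt2<9$. Use the root's output as the input $Y$. Each unordered pair of gates is now joined at most once.

Let $p_v^M$ be the function applied by gate $v$, with every argument first clipped to $[-M,M]$. We show that there are $M$ and $\zeta>0$, independent of $n$, with the following property.

($*$) *Suppose that functions $(Y^v)$ with $|Y^{\rm root}|\le9$ satisfy all clipped gate equations within $\zeta$ in $L^2$. Then $c=c(Y^{\rm root})$ satisfies $c_{n-1}^2+c_n^2>1$.*

Compare the $Y^v$ with the exact evaluation on input $Y^{\rm root}$. The five operators are uniformly bounded on $L^2$. Their values are constants or linear combinations of independent, identically distributed, bounded centered variables. By the Khintchine inequality, they are uniformly bounded from $L^2$ to $L^q$ for each $q<\infty$.

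All exact arguments therefore have uniformly bounded moments. Clipping them changes a gate's output by $O_q(M^{-q})$ in $L^2$, for every $q$. The Lipschitz constants of the $p_v^M$ grow polynomially in $M$. Induction along the tree gives, for a fixed exponent $q_0$,
$$\|Y^{\rm root}-Y_{\Phi(c)}\|_2\le\eta_0/2+O_q\big(M^{q_0}(\zeta+M^{-q})\big).$$
Choose $q>q_0$, then $M$ large, then $\zeta$ small. Since $|c-\Phi(c)|$ is at most the left-hand side, (8) gives ($*$).

**Step 4: the graphons.** Put $a=1/(15\lceil\sqrt{n+1}\rceil)$. For each of the four operators $A=\sum_jf_j\otimes h_j$, define
$$K_A(\omega,\omega')=\frac18\operatorname{Im}\prod_j\big(1+\mathrm i\,a\,f_j(\omega)h_j(\omega')\big).$$
Since $|f_jh_j|\le15$, we have $|K_A|\le\sqrt e/8<1/4$. Expanding the product gives
$$K_A=\frac18\sum_{|J|\text{ odd}}(-1)^{(|J|-1)/2}a^{|J|}f_J\otimes h_J,\tag{9}$$
where $f_J=\prod_{j\in J}f_j$ and $h_J=\prod_{j\in J}h_j$. Both families are orthogonal, so $\|\frac8aK_A-A\|_{L^2\to L^2}\le15^3a^2$.

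Take $\ell\ge4$ classes of agents: a *mirror* class $0$, an *observer* class $1$, and one class for each gate. Divide $\mathcal I$ into equal cells $(v,\omega)$, with $0\le v<\ell$ and $\omega\in\Omega$. Put
$$D=\frac{\phi_{n-1}\otimes\phi_{n-1}+\phi_n\otimes\phi_n}{72}.$$
For $\beta\in\{0,1\}$, define $W^\beta$ by the following blocks and their transposes.

| Pair of classes | Block |
|---|---|
| a class with itself | $0$ |
| the mirror and class $v\ge1$ | $v/\ell^2$ |
| gate $v$ and a gate $v'$ that it reads through $A\ne\mathbb E$ | $\frac12+K_A$ |
| the observer and the root | $\frac12+\beta D$ |
| all other pairs | $\frac12$ |

All entries are rational and lie in $[0,1]$. Class $v\ge1$ has degree $\frac{\ell-2}{2\ell}+\frac v{\ell^3}+O(a)$, and the mirror has degree below $\frac1{2\ell}$. For large $n$, the degree therefore identifies the class with a fixed margin.

**Step 5: the game.** Let $\mathcal U$ be a grid of mesh $\zeta'$ in a fixed interval containing the ranges of all $p_v^M$, with $\pm9\in\mathcal U$. The states are a starting state and triples $(v,u,i)$ with $i\in\{1,2,3\}$.

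At time 0, an agent moves from the starting state to $(v,u,1)$. Here $v$ is its class, read from the total mass of its field, and $u$ is its action, clipped to $[-9,9]$ if $v$ is the root. Let $P_v$ be the law of the recorded action in class $v$, and let $Y^v(\omega)$ be its mean in cell $(v,\omega)$.

At time 1, agents outside the mirror move from $(v,u,1)$ to $(v,u,2)$. A mirror agent sees $\mathbb G(v,u,1)=vP_v(u)/\ell^3$ for $v\ge1$. It moves to $(v,u,3)$ with probability $P_v(u)/(\ell-1)$.

These transitions extend to Lipschitz kernels on all of $\mathcal B_1(\mathcal X)$, independent of $n$. For the first, interpolate between the degree ranges. For the second, project onto the probability simplex. All other states are absorbing.

At time 2, an agent in cell $(v,\omega)$ with $v\ge1$ sees, for $v'\notin\{0,v\}$,
$$\sum_uu\,\mathbb G(v',u,3)=\frac{v\,\mathbb EY^{v'}}{\ell^3(\ell-1)},\qquad\sum_uu\,\mathbb G(v',u,2)=\frac1\ell\Big(\frac12\mathbb EY^{v'}+KY^{v'}(\omega)\Big),$$
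where $\frac12+K$ is the block between $v$ and $v'$. Thus both $\mathbb EY^{v'}$ and $KY^{v'}(\omega)$ are fixed linear functions of its field.

In state $(v,u,2)$, where $v$ is a gate, the reward is $-a|u-p_v^M(\cdots)|$. The arguments are $\mathbb EY^{v'}$ or $\frac8aK_AY^{v'}(\omega)$, according to the operator on the edge, and are expressed through these linear functions. All other rewards are zero. The factors $a$ and $1/a$ cancel in the Lipschitz bound, so $L_r$ and $M_r$ are bounded independently of $n$.

A gate agent with regret at most $\varepsilon_1a$ has mean distance at most $\varepsilon_1+\zeta'$ from its target. In an $(\varepsilon_1a,\varepsilon_1)$-GMFE, every clipped gate equation therefore holds in $L^2$ with error $O(\sqrt{\varepsilon_1+\zeta'}+a^2)$. The implied constant does not depend on $\zeta'$ or $\varepsilon_1$. Fix both small enough. By ($*$), for large $n$,
$$\text{every }(\varepsilon_1a,\varepsilon_1)\text{-GMFE on }W^1\text{ satisfies }c_{n-1}^2+c_n^2>1.\tag{10}$$

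**Step 6: finite graphs.** Replace each cell by a copy of $\mathbb Z_s$, where $s$ is a large multiple of all denominators in $W^1$. For each pair of distinct cells with weight $\theta$, choose a uniformly random subset of $\mathbb Z_s$ of size $\theta s$. Join $x$ in the first cell to $x'$ in the second when $x-x'$ lies in this subset.

All these bipartite graphs are regular. Averaging over cells is thus a Markov operator that intertwines $W_G$ and $W^1$, so $\delta_{\rm tree}(W_G,W^1)=0$. By Hoeffding's inequality for sampling without replacement, all nontrivial Fourier coefficients of the subsets are $o(s)$ with high probability. We may therefore also arrange that $\|W_G-W^1\|_{L^2\to L^2}\to0$ as $s\to\infty$.

By Lemma A.1, the fields of an ensemble on $W_G$ and on $W^1$ then differ by $o(1)$ in $L^1$, uniformly over ensembles. By Lemma A.2 and Markov's inequality, for large $s$ every $(\varepsilon_1a/2,\varepsilon_1/2)$-Markov-Nash equilibrium on $G$ is an $(\varepsilon_1a,\varepsilon_1)$-GMFE on $W^1$. Its two outcomes differ by $o(1)$.

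**Step 7: assertions (a) and (b).** By regularity, a rule has the same output on $G$ as on $W^1$. By (9), every block of $W^1$ maps functions of $\omega_0,\dots,\omega_{j-1}$ to functions of $\omega_0,\dots,\omega_j$. The output of a $k$-round rule therefore depends only on the class and on $\omega_0,\dots,\omega_{k-1}$. Since $n=k+1$, it has $c_{n-1}=c_n=0$. Together with (10), this proves (a).

For (b), take $W=W^0$. Consider the test function that equals $|\beta DY^{\rm root}(\omega)|$ on the observer states $(1,u,2)$ and vanishes elsewhere. By Step 5, it is a Lipschitz function of the state and field whose formula depends on neither $n$ nor $\beta$. Its mean is zero under every ensemble on $W^0$. On $W^1$ its mean is $\|DY^{\rm root}\|_1/(3\ell)$, where
$$DY^{\rm root}=\tfrac7{108}(c_{n-1}\phi_{n-1}+c_n\phi_n).$$
By (10), this mean is bounded below by a positive constant. This proves (b).

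**Step 8: the tree distance.** For $\lambda\in[0,1]$, consider the $3\times3$ matrix
$$S_\lambda=\lambda^2I+\frac{1-\lambda^2}3\mathbf 1\mathbf 1^\top+\frac{\lambda-\lambda^2}{14}\phi\phi^\top.$$
Its entries are at least $(1-\lambda)(7-2\lambda)/21\ge0$. It is symmetric and stochastic, with $S_\lambda\phi=\lambda\phi$ and $S_\lambda\psi=\lambda^2\psi$.

Put $\lambda_j=\exp(-2^{j-k/2})$, so that $\lambda_{j+1}=\lambda_j^2$. Let $S$ average over cells and then act by $\bigotimes_jS_{\lambda_j}$ within each class. The functions $\phi_{j+1}$ and $\psi_j$ have the same eigenvalue. By (9), $S$ therefore commutes with $K_{A_0}$ and $K_{A_\pm}$, as well as with the constant blocks.

In $W^1S-SW^0$, only two kinds of terms remain. The blocks with $A_{\rm s}$ contribute $O(1-\lambda_0)$, and those with $D$ contribute $O(\lambda_k)$. Hence, for large $k$,
$$\delta_{\rm tree}(W_G,W^0)\le\delta_{\rm tree}(W^1,W^0)=O(2^{-k/2})\le2^{-k/3}.$$
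Since $a$ has order $k^{-1/2}$, the theorem follows with a sufficiently small constant $\varepsilon_0$. ∎
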